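# Exact Limits on the Fraction of Attacked Sensors for Weakly Nonlinear Discrete-time Lur'e Systems when the Estimator Chooses the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the $p$ sensors of a discrete-time Lur'e system can be attacked while the estimation error remains Input-to-State Stable (ISS), with a linear noise gain and an exponentially decaying transient. Observer banks achieve this for $q<p/2$ attacked sensors. We let the estimator choose the plant input, without amplitude constraints, and find the exact limit for a class of plants of order $n\ge2$. They have a lossless linear part and one sufficiently weak scalar nonlinearity whose slopes at $\pm\infty$ have opposite signs. We assume minimality, relative degree one, and observability from each sensor. If the plant preserves volume, inputs fixed in advance allow exactly $q<p/2$. With feedback and a $C^1$ nonlinearity, the exact condition becomes $q<2p/3$ or $q<np/(n+1)$, according to a symmetry of the transfer function. If the nonlinearity consists of two linear pieces, or the plant does not preserve volume, one attack-free sensor is enough. The estimator is deterministic, runs $p$ observers, and needs neither a trusted sensor nor a noise bound.

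## I. Introduction

Control systems often receive their measurements over networks that an adversary can enter. A compromised sensor may then report arbitrary values, including the output of a perfect simulation of the plant. Redundancy is the usual protection, so it matters how much redundancy is really needed.

For linear systems, state reconstruction requires that fewer than half of the sensors be attacked, and known inputs make no difference [2], [3]. Yang, Murguia, Kuijper and Nešić [1] treat discrete-time systems with positive-slope nonlinearities. For $q<p/2$, they combine circle-criterion observers into an estimator whose error is ISS with a linear gain and an exp-KL function, uniformly over attacks. Later multi-observer schemes cover more plants and also rely on an attack-free majority [4]–[6]. Without such a majority, one can compute a set of plausible states and use it for safe control [7]–[10]. One can also try to expose the attacker, through plant variations unknown to it [11], probing with Bayesian inference [12], or probing with secure sensors [13]. These works do not give the error bound of [1] against a majority of sensors controlled by a fully informed attacker.

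In this paper, we determine how far the condition $q<p/2$ can be relaxed, with the same form of error bound, if the estimator may choose the input that appears in the model of [1]. The attacker can sustain $N=\lfloor p/(p-q)\rfloor$ equally credible trajectories. The estimator need not find the true one if it can drive them together. For the weakly nonlinear plants of Assumption 2, the answer depends on the transfer function $\Psi$ seen by the nonlinearity. For $q\le p-1$, the bound is attainable exactly in the following cases (Theorem 3).

| Linear part | $C^1$ nonlinearity | Two linear pieces |
|---|---|---|
| $\Psi(z)\equiv\Psi(1/z)$ or $\Psi(z)\equiv\Psi(-1/z)$ | $q<\frac23p$ | every $q$ |
| neither identity holds, and $\Psi(0)=0$ | $q<\frac n{n+1}p$ | every $q$ |
| $\Psi(0)\ne0$ | every $q$ | every $q$ |

In the first two rows, no input fixed in advance gets past $q<p/2$, and $q=p$ is impossible. To our knowledge, these thresholds are new.

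Several ingredients come from earlier work. Comparing observers for consistency follows [1], [3], and a count of plausible states like our $N$ appears for linear systems in [8]. Steering several points with one input is the subject of ensemble control [14]. Changing the averaged dynamics with an oscillating input is the idea of vibrational control [15]. The algebraic step uses a theorem of McLaughlin [16].

Section II contains the preliminaries. Section III constructs the estimator, and Section IV proves limits that hold for all estimators. Section V shows that the two meet. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|v\|_k=\max_{0\le j\le k}|v(j)|$. The $i$-th row of $C$ is $C_i$. The group of real $n\times n$ matrices of determinant one is $SL_n$. A symplectic group is the group $Sp(\omega)$ of matrices preserving a nondegenerate alternating bilinear form $\omega$. For $n\ge2$, these groups are connected and act transitively on nonzero column vectors and on nonzero row vectors.

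### B. Definitions and lemmas

We consider the system
$$x^+=F(x)+Bu+w,\qquad F(x)=Ax+Gf(Hx),\qquad y=Cx+a+m, \tag{1}$$
with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The map $F$ is Lipschitz with constant $\Lambda\ge1$. The noise is $\nu=(w,m)$; in [1], $w=0$. There is an unknown set $W$ of at most $q$ sensors such that $a_i\equiv0$ for $i\notin W$. The attack $a$ is otherwise arbitrary.

**Definition 1.** An *estimator* is any rule that determines $\hat x(k)$ and $u(k)$ from an initial guess $\hat x_0$ and $y(0),\dots,y(k)$. It is *passive* if $u$ does not depend on $y$. It *tolerates $q$ attacks* if there are $c,\gamma>0$ and $\lambda\in(0,1)$ such that
$$|\hat x(k)-x(k)|\le c\lambda^k|e_0|+\gamma\|\nu\|_k,\qquad e_0=\hat x_0-x(0), \tag{2}$$
for all $k$, $\hat x_0$, $x(0)$, $\nu$, and all attacks on at most $q$ sensors.

**Definition 2.** The plant is *$N$-synchronizable* if there is a horizon $T$ with the following property. For any $z_1,\dots,z_N\in\mathbb R^n$, some input sequence of length between $1$ and $T$ has a noise-free transition map $\Phi$ satisfying
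$$|\Phi(z_i)-\Phi(z_j)|\le\tfrac12|z_i-z_j|\quad\text{for all }i,j.$$

We use two known results. A set of matrices is irreducible if its only invariant subspaces are $\{0\}$ and $\mathbb R^n$.

**Lemma 1** [16]. Let $n\ge2$. Suppose an irreducible subgroup of $SL_n$ is generated by subgroups of the form $\{I+sv\varphi:s\in\mathbb R\}$, where $v$ is a column, $\varphi$ is a row, and $\varphi v=0$. Then it is $SL_n$ or a symplectic group.

**Lemma 2** [17], [18, Ch. II]. The group generated by a family of one-parameter matrix groups $e^{sX}$ is the connected Lie subgroup whose Lie algebra is generated by the matrices $X$. An irreducible Lie algebra of real matrices is the direct sum of its center and a semisimple ideal.

## III. An observer-based estimator for a majority of attacked sensors

In this section, we show that synchronizability suffices for (2). As in Example 2 of [1], each sensor is assumed to admit its own observer.

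**Assumption 1.** For each sensor $i$, there is an observer driven by past values of $u$ and $y_i$, with $\hat x_i(0)=\hat x_0$, such that for every input sequence and every $i\notin W$,
$$|\hat x_i(k)-x(k)|\le\varepsilon(k):=c_o\lambda_o^k|e_0|+\gamma_o\|\nu\|_k.$$
Here $c_o,\gamma_o>0$ and $\lambda_o\in(0,1)$ are constants.

Let $q\le p-1$ and $N=\lfloor p/(p-q)\rfloor$. The estimator works in rounds and keeps one score $\pi_i$ per sensor.

**Algorithm 1.** Set $k_0=0$ and $\pi_i(0)=0$. In round $t=0,1,\dots$, put $\xi_i=\hat x_i(k_t)$ and proceed as follows.

1. For $l=1,\dots,N$, choose a set $J_l$ of $p-q$ sensors, disjoint from $J_1,\dots,J_{l-1}$, that minimizes the diameter of $\{\xi_i:i\in J_l\}$. Let $z_l$ be one of these points.
2. Apply the input sequence of Definition 2 for $z_1,\dots,z_N$. Let $\Phi$ be its transition map and $k_{t+1}-k_t$ its length.
3. Let $\sigma$ minimize $\pi_i(t)$. For $k_t\le k<k_{t+1}$, let $\hat x(k)$ be the noise-free trajectory under this input that starts at $\xi_\sigma$ at time $k_t$.
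4. With $r_i=\min_l|\xi_i-z_l|$, update
$$\pi_i(t+1)=\tfrac12\pi_i(t)+|\hat x_i(k_{t+1})-\Phi(\xi_i)|+2\Lambda^Tr_i.$$

**Theorem 1.** If Assumption 1 holds and the plant is $N$-synchronizable, then Algorithm 1 tolerates $q$ attacks.

*Proof:* We first show that all sensors, attacked or not, satisfy
$$|\hat x_i(k_t)-\hat x_j(k_t)|\le\pi_i(t)+\pi_j(t). \tag{3}$$
This holds at $t=0$. Comparing $\xi_i$ and $\xi_j$ with their nearest points $z_l$ gives
$$|\Phi(\xi_i)-\Phi(\xi_j)|\le\tfrac12|\xi_i-\xi_j|+(\Lambda^T+\tfrac12)(r_i+r_j).$$
Step 4 now yields (3) by induction.

Fix a set $J$ of $p-q$ attack-free sensors and $j\in J$. Fewer than $p-q$ sensors lie outside $J_1\cup\dots\cup J_N$, so there is a first set $J_l$ that meets $J$. The set $J$ was available when $J_l$ was chosen. Hence the estimates indexed by either set have diameter at most $2\varepsilon(k_t)$, and $r_j\le4\varepsilon(k_t)$. Moreover,
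$$|\hat x_j(k_{t+1})-\Phi(\xi_j)|\le\varepsilon(k_{t+1})+\Lambda^T\varepsilon(k_t)+T\Lambda^T\|\nu\|_{k_{t+1}}.$$
Since $k_t\ge t$, there is a constant $c_1$, independent of the attack, such that
$$\pi_j(t+1)\le\tfrac12\pi_j(t)+c_1\big(\lambda_o^t|e_0|+\|\nu\|_{k_{t+1}}\big).$$
Fix $\rho\in(\max\{\lambda_o,\frac12\},1)$. Then $\pi_j(t)\le c_2(\rho^t|e_0|+\|\nu\|_{k_t})$ for a constant $c_2$.

By (3) and the choice of $\sigma$, we have $|\xi_\sigma-\xi_j|\le2\pi_j(t)$. For $k_t\le k<k_{t+1}$, it follows that
$$|\hat x(k)-x(k)|\le\Lambda^T\big(2\pi_j(t)+\varepsilon(k_t)\big)+T\Lambda^T\|\nu\|_k.$$
As $t\ge k/T-1$, this is (2) with $\lambda=\rho^{1/T}$. ∎

The estimator also reconstructs the attack, since $y-C\hat x-a=m-C(\hat x-x)$ obeys a bound of the form (2).

## IV. Limits on the number of attacked sensors

In this section, the estimator is arbitrary. Suppose $q\ge dp/(d+1)$ for an integer $d\ge1$, that is, $(d+1)(p-q)\le p$. Split the sensors into groups $0,\dots,d$, each with at least $p-q$ members. Run copies $x^0,\dots,x^d$ of the plant under the input that the estimator generates, and let each sensor $i$ of group $j$ report $C_ix^j$.

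For every $j$, these data are an admissible execution with true state $x^j$ and $m=0$. The estimate is the same in all $d+1$ executions. We call this the *splitting attack*. For $d=1$, it is the usual argument behind $q<p/2$ [2].

**Proposition 1.** Suppose $F$ is injective and does not decrease Lebesgue measure. Then no passive estimator tolerates $q\ge p/2$ attacks, and no estimator tolerates $p$ attacks.

*Proof:* Use the splitting attack with $d=1$, $w=0$ and $x^0(0)=\hat x_0$. If $q=p$, put all sensors in group $0$. In both cases, the input does not depend on $x^1(0)$. By (2), $\hat x=x^0$ and $|x^1(k)-x^0(k)|\le c\lambda^k|x^1(0)-\hat x_0|$. Thus the measure of the image of a unit ball tends to zero, a contradiction. ∎

With feedback, the input may depend on the copies. The next result shows that a preserved $d$-dimensional volume still prevents $d+1$ nearby copies from being brought together.

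**Theorem 2.** Let $F$ be $C^1$ with $DF$ uniformly continuous. Suppose a nonzero alternating $d$-linear form $\omega$ and a number $\kappa\ge1$ satisfy
$$|\omega(DF(x)v_1,\dots,DF(x)v_d)|\ge\kappa|\omega(v_1,\dots,v_d)| \tag{4}$$
for all $x,v_1,\dots,v_d$. Let $q\ge dp/(d+1)$.

(i) No estimator tolerates $q$ attacks, even if (2) is required only for $\nu=0$.

(ii) If $\kappa>1$ and $DF$ is Lipschitz, there is $c_*>0$ such that every estimator has, for every $\epsilon>0$, an execution with $e_0=0$, $m=0$, $|w(k)|\le\epsilon$ and
$$\limsup_{k\to\infty}|\hat x(k)-x(k)|\ge c_*\epsilon^{d/(d+1)}.$$

*Proof:* Scale $\omega$ so that the maximum of $|\omega|$ over tuples of unit vectors is one, attained at $(v_1,\dots,v_d)$. In the splitting attack, set
$$\delta_j=x^j-x^0,\qquad\Delta=\max_j|\delta_j|,\qquad\Omega=|\omega(\delta_1,\dots,\delta_d)|\le\Delta^d.$$
Let $\mu$ be a nondecreasing modulus of continuity of $DF$. In a step without disturbance, $|\delta_j^+-DF(x^0)\delta_j|\le\mu(\Delta)\Delta$, and both $\delta_j^+$ and $DF(x^0)\delta_j$ have norm at most $\Lambda\Delta$. Changing the arguments of $\omega$ one at a time gives
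$$\Omega^+\ge\kappa\Omega-d\Lambda^{d-1}\mu(\Delta)\Delta^d. \tag{5}$$

(i) Take $w=0$, $x^0(0)=\hat x_0$ and $x^j(0)=\hat x_0+\epsilon v_j$. If (2) holds, then $\Delta(k)\le c\lambda^k\epsilon$. Fix $k$ with $c\lambda^k\le\frac12$. Iterating (5) and dividing by $\epsilon^d$, we obtain
$$2^{-d}\ge1-kd\Lambda^{d-1}c^d\mu(c\epsilon),$$
which fails for small $\epsilon$.

(ii) Start all copies at $\hat x_0$. For any vectors $\delta_j$, the average of
$$s_1\cdots s_d\,\omega(\delta_1+s_1\epsilon v_1,\dots,\delta_d+s_d\epsilon v_d)$$
over $s\in\{-1,1\}^d$ is $\epsilon^d\omega(v_1,\dots,v_d)$. So disturbances $\pm\epsilon v_j$ on the copies $j\ge1$ can always make $\Omega^+\ge\epsilon^d$. Apply them exactly when the undisturbed step would give $\Omega^+<\epsilon^d$. Then (5) remains valid, and $\Omega(k)\ge\epsilon^d$ for $k\ge1$.

Take $\mu(s)=\mu_0s$ with $\mu_0>0$, and define $r$ by $d\Lambda^{d-1}\mu_0r^{d+1}=(\kappa-1)\epsilon^d/2$. If $k\ge1$ and $\Delta(k)\le r$, then $\Omega(k+1)\ge\frac{\kappa+1}2\Omega(k)$. Since $\Omega\le\Delta^d$, we must have $\Delta>r$ infinitely often. Hence some copy is infinitely often at distance at least $r/2$ from $\hat x$. ∎

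## V. Exact thresholds for weakly nonlinear systems

In this section, we show that Theorems 1 and 2 match for the plants
$$F(x)=\beta\big(Rx+\alpha G\,g(Hx)\big),\qquad\alpha>0,\quad\beta\ge1, \tag{6}$$
where $G$ is a column and $H$ is a row.

**Assumption 2.** The matrix $R$ is orthogonal and $n\ge2$. The pair $(R,G)$ is controllable, the pairs $(R,H)$ and $(R,C_i)$, $i=1,\dots,p$, are observable, $HG\ne0$, and $HB\ne0$. For some $b_-<0<b_+$, one of the following holds.

- *Smooth case:* $g$ is $C^1$ and $g'(s)\to b_\pm$ as $s\to\pm\infty$.
- *Corner case:* $g(s)=b_-s$ for $s\le0$ and $g(s)=b_+s$ for $s\ge0$.

These plants have the positive-slope form of [1]. Indeed, if $\bar b$ exceeds the Lipschitz constant of $g$, we may take $A=\beta(R-\alpha\bar bGH)$ and $f(s)=\alpha\beta(g(s)+\bar bs)$.

Let $\Psi(z)=H(zI-R)^{-1}G$. We call $\Psi$ *symmetric* if $\Psi(z)\equiv\Psi(\varsigma/z)$ for some $\varsigma\in\{-1,1\}$. This implies $\Psi(0)=0$. For $k\in\mathbb Z$, define
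$$G_k=R^{-k-1}G,\qquad H_k=HR^k,\qquad X_k=G_kH_k,\qquad t_k=HR^{k-1}G.$$
Then $H_jG_k=t_{j-k}$ and $\Psi(0)=-t_0$.

For two noise-free trajectories with the same input, the vector $\delta(k)=(\beta R)^{-k}(x(k)-x'(k))$ satisfies
$$\delta(k+1)=(I+\alpha\theta(k)X_k)\delta(k),\qquad Hx(k)-Hx'(k)=\beta^kH_k\delta(k), \tag{7}$$
where $\theta(k)$ is the secant slope of $g$ between $Hx(k)$ and $Hx'(k)$. If these values coincide, any $\theta(k)$ may be used. Since $HB\ne0$, the input $u(k-1)$ adds an arbitrary common constant to the values $Hx(k)$ of all trajectories. This is how we control the slopes.

Let $\Gamma$ be the group generated by all $e^{sX_k}$ with $s\in\mathbb R$ and $k\in\mathbb Z$.

**Lemma 3.** Let Assumption 2 hold.

(a) If $\Psi(0)\ne0$, then $\Gamma$ contains all positive multiples of $I$.

(b) If $\Psi$ is symmetric, then $\Gamma=Sp(\omega)$ for a form with $\omega(R\,\cdot,R\,\cdot)=\pm\omega$.

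(c) Otherwise, $\Gamma=SL_n$.

*Proof:* A nonzero $\Gamma$-invariant subspace $V$ is invariant under all $X_k$. By observability, some $H_k$ is nonzero on $V$, so $G_k\in V$. Since $X_{j+1}G_j=(HG)G_{j+1}$, the space $V$ contains $G_k,G_{k+1},\dots$, and these span $\mathbb R^n$. Thus $\Gamma$ and its Lie algebra are irreducible.

Suppose $t_0\ne0$. The semisimple ideal in Lemma 2 is traceless, while $\operatorname{tr}X_0=t_0$. So the center contains some $Z\ne0$. It preserves the range of $X_0$, which is a line, and therefore has a real eigenvalue. The eigenspace is invariant, so $Z$ is a multiple of $I$. This proves (a).

Now let $t_0=0$. Then $e^{sX_k}=I+sX_k$, and Lemma 1 applies. It remains to show that $\Gamma$ is symplectic exactly when $\Psi$ is symmetric. For $|z|>1$,
$$\Psi(z)=\sum_{k\ge1}t_kz^{-k},\qquad\Psi(\varsigma/z)=-\sum_{k\ge0}\varsigma^kt_{-k}z^{-k}.$$
Symmetry is therefore equivalent to
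$$t_k=-\varsigma^kt_{-k}\quad\text{for all }k. \tag{8}$$

Suppose $\Gamma=Sp(\omega)$. Invariance under $I+X_0$ forces $H=c_3\,\omega(G_0,\cdot)$ for a scalar $c_3$. The matrix $R$ normalizes $\Gamma$, because $R^{-1}X_kR=X_{k+1}$. Hence $\omega(R\,\cdot,R\,\cdot)$ is invariant under $Sp(\omega)$ and equals $\varsigma\omega$ for a scalar $\varsigma$. As $|\det R|=1$, we have $\varsigma=\pm1$. Then
$$t_k=c_3\,\omega(G_0,R^kG_0)=c_3\,\varsigma^k\omega(R^{-k}G_0,G_0)=-\varsigma^kt_{-k}.$$

Conversely, (8) gives $\varsigma^jH_jG_k=-\varsigma^kH_kG_j$. Every linear relation among the $G_j$ is therefore also a relation among the $\varsigma^jH_j$. So $\omega(G_j,\cdot)=\varsigma^jH_j$ defines a nonzero alternating form, and every $I+sX_k$ preserves it. The group $SL_n$ preserves such a form only for $n=2$, when it is itself symplectic. Hence $\Gamma$ is symplectic. ∎

Next we approximate elements of $\Gamma$ using only the slopes $b_\pm$. A *program* with $n_c$ channels is a finite list of stages $(j_l,s^l)\in\mathbb Z\times\mathbb R^{n_c}$, $l=1,\dots,n_s$. On channel $i$, it produces
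$$Q_i^0=I,\qquad Q_i^l=\exp(s_i^lX_{j_l})Q_i^{l-1},\qquad Q_i=Q_i^{n_s}.$$
A stage is *common* if all entries of $s^l$ are equal.

**Lemma 4.** Fix a program and $\eta>0$. For every sufficiently small $\alpha$, there are $K$ and slopes $\theta_i(k)\in\{b_-,b_+\}$, $1\le k<K$, such that the matrices
$$P_i(1)=I,\qquad P_i(k+1)=(I+\alpha\theta_i(k)X_k)P_i(k)$$
have the following properties.

(i) $|P_i(K)-Q_i|\le\eta$ for all $i$.

(ii) Suppose $t_0=0$ and the slopes at time $k$ are not all equal. Then, for some stage $l$, the slope $\theta_i(k)$ is a nondecreasing function of $s_i^l$, and $|H_kP_i(k)-H_{j_l}Q_i^{l-1}|\le\eta$ for all $i$.

*Proof:* Let $\epsilon>0$. The nonnegative powers of $R$ are dense in a compact group. Hence there is $D$ such that, for every $j$, any $D$ consecutive integers contain a $k$ with $|R^k-R^j|\le\epsilon$.

Let $b=\min\{-b_-,b_+\}$, let $S\ge1$ bound all $|s_i^l|$, and put $M=\lceil S/(\alpha b)\rceil$ and $K=n_sMD+1$. Give each stage, in order, $M$ consecutive blocks of $D$ times. In each block of stage $l$, mark one time with $|R^k-R^{j_l}|\le\epsilon$. Put $\bar\theta_i(k)=s_i^l/(\alpha M)\in[-b,b]$ at marked times, and $\bar\theta_i(k)=0$ otherwise.

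Let $\bar P_i$ be the products formed with $\bar\theta_i$. There are $n_sM$ marked factors. Each has norm $1+O(1/M)$ and differs from $\exp(s_i^lX_{j_l}/M)$ by $O(\epsilon/M+1/M^2)$. After $h$ marked times of stage $l$, we thus have
$$\bar P_i=\exp\big(\tfrac hMs_i^lX_{j_l}\big)Q_i^{l-1}+O(\epsilon+1/M), \tag{9}$$
with a constant independent of $\epsilon$ and $\alpha$.

Now take independent $U_k$ uniform on $[b_-,b_+]$. Set $\theta_i(k)=b_+$ if $U_k\le\bar\theta_i(k)$, and $\theta_i(k)=b_-$ otherwise. Then $\theta_i(k)$ has mean $\bar\theta_i(k)$ and is a nondecreasing function of it. In particular, the slopes differ between channels only at marked times.

For fixed $\epsilon$, we have $\alpha K=O(1)$ as $\alpha\to0$, so $P_i$, $\bar P_i$ and $\bar P_i^{-1}$ are uniformly bounded. The process $Y_i=\bar P_i^{-1}P_i$ is a martingale with increments
$$\alpha\big(\theta_i(k)-\bar\theta_i(k)\big)\bar P_i(k+1)^{-1}X_kP_i(k)=O(\alpha).$$
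Doob's inequality, applied entrywise, gives $\mathbb E\max_{i,k}|Y_i(k)-I|^2=O(K\alpha^2)=O(\alpha)$. So some realization has $P_i(k)-\bar P_i(k)=O(\sqrt\alpha)$ for all $i,k$.

Choose first $\epsilon$ and then $\alpha$ small. Both claims follow from (9). For (ii), we also use $H_jX_j=t_0H_j=0$. ∎

Define
$$d=\begin{cases}2&\text{if }\Psi\text{ is symmetric},\\ n&\text{if }\Psi(0)=0\text{ and }\Psi\text{ is not symmetric},\\ \infty&\text{if }\Psi(0)\ne0.\end{cases}$$
We say that a statement holds *in the weak regime* if there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$, it holds for all $\beta\in[1,\beta_0(\alpha)]$, where $\beta_0(\alpha)>1$. These constants may depend on all the other data, including $N$ and $p$. In the proofs below, they depend on $g$ only through $b_\pm$ and its Lipschitz constant.

**Proposition 2.** Under Assumption 2, for each integer $N\le d$, the plant is $N$-synchronizable in the weak regime.

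*Proof:* We work in the coordinates of (7). The slopes at time $0$ cannot be chosen, but for small $\alpha$ this step at most doubles each distance. At time $1$, the differences of the $N$ points span a subspace $V$ of dimension at most $N-1$, which does not depend on the input.

By Lemma 3, some $Q\in\Gamma$ has norm less than $1/16$ on $V$. Indeed, a symplectic group can shrink any line, $SL_n$ can shrink any proper subspace, and multiples of $I$ shrink everything. This condition is open in $V$, and the subspaces of each dimension form a compact set. So finitely many matrices $Q$ suffice.

Apply Lemma 4 to each of them, with one channel and $\eta=1/16$. For small $\alpha$, we obtain finitely many slope sequences. Let $T$ be the largest of their values of $K$. For each $V$, one of the products $P(K)$ has norm at most $1/8$ on $V$.

To follow this sequence, choose $u(k-1)$ to move all $N$ values $Hx(k)$ far toward $+\infty$ if $\theta(k)=b_+$, and far toward $-\infty$ otherwise. All secant slopes are then as close to $\theta(k)$ as we wish. Hence each distance at time $K$ can be made at most $1/6$ of its value at time $1$. In the original coordinates, the total factor is at most $\beta^T/3$. This is at most $1/2$ when $\beta^T\le3/2$. ∎

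A corner gives more freedom, because arbitrarily close points can receive different slopes.

**Proposition 3.** In the corner case of Assumption 2, for each $N$, the plant is $N$-synchronizable in the weak regime.

*Proof:* By Proposition 2, we may assume $t_0=0$. Then $\Gamma$ is $SL_n$ or symplectic.

*Step 1: reduction to consecutive gaps.* Let $\zeta_1,\dots,\zeta_{n_c+1}$ be the distinct points at time $1$, in the coordinates of (7). We may assume $1\le n_c<N$. For a constant $c_0>0$ depending only on $N$ and $n$, there is a unit row $\varphi$ with $|\varphi(\zeta_i-\zeta_j)|\ge c_0|\zeta_i-\zeta_j|$ for all $i,j$. This holds because $\binom N2$ sufficiently thin equatorial bands cannot cover the sphere.

Order the points by $\varphi$ and put $\delta_i=\zeta_{i+1}-\zeta_i$. For $j<j'$,
$$\sum_{j\le i<j'}|\delta_i|\le|\zeta_{j'}-\zeta_j|/c_0.$$
It is therefore enough to shrink every gap by the factor $c_0/6$ in bounded time, and then conclude as in Proposition 2. The tuples of normalized gaps $\delta_i/|\delta_i|$ lie in a compact subset $\mathcal K$ of the open set
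$$\mathcal O=\{(v_1,\dots,v_{n_c}):\text{some row }\varphi\text{ has }\varphi v_i>0\text{ for all }i\}.$$

*Step 2: shrinking the gaps by a program.* A program sends $v\in\mathcal O$ to $(Q_iv_i)_i$. Call it *legal* at $v$ if each stage $l$ that is not common satisfies one of two conditions:

- $H_{j_l}Q_i^{l-1}v_i>0$ for all $i$, and $s_i^l$ is nondecreasing in $i$;
- $H_{j_l}Q_i^{l-1}v_i<0$ for all $i$, and $s_i^l$ is nonincreasing in $i$.

We claim that, for every $\tau\in(0,1)$, a legal program sends $v$ to $\tau v$.

Take $Q\in\Gamma$ such that $\varphi=HQ$ is positive on every $v_i$, and put $\psi=Q^{-1}G_0$. Perform $Q$ by common stages, then the stage $(0,s)$, and then $Q^{-1}$ by common stages. For nondecreasing $s$, this is legal and has the effect
$$v_i\mapsto v_i+s_i(\varphi v_i)\psi. \tag{10}$$

The group $\Gamma$ contains a matrix $E$ with $EG_0=-G_0$ and $HE=-H$. In a symplectic group, take $-I$. In $SL_n$, take $\operatorname{diag}(-1,-1,1,\dots,1)$ in a basis whose first vector is $G_0$ and whose second coordinate is $H$. Replacing $Q$ by $EQ$ makes (10) legal for nonincreasing $s$.

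Since $\varphi\psi=0$, these moves leave $\varphi v_i$ unchanged. Every finite sequence is the sum of a nondecreasing and a nonincreasing one. So we can add arbitrary multiples of $\psi$ to the $v_i$, independently for each $i$.

The permitted matrices $Q$ form an open subset of $\Gamma$, which is nonempty by transitivity. Their vectors $Q^{-1}G_0$ span $\mathbb R^n$. Otherwise, by analyticity and connectedness, the whole orbit $\Gamma G_0=\mathbb R^n\setminus\{0\}$ would lie in a hyperplane.

Choose $n$ permitted matrices whose vectors $\psi$ form a basis. They remain permitted near $v$. Hence any tuple sufficiently close to $v$ can be sent to any other such tuple by a legal program. The segment from $v$ to $\tau v$ is compact and lies in $\mathcal O$, so concatenating finitely many of these programs proves the claim.

Legality is an open condition on $v$. By compactness, there are finitely many programs and $\eta_0>0$ with the following property. For every $v\in\mathcal K$, one of the programs is legal, satisfies its sign conditions with margin $\eta_0$, and has $|Q_iv_i|\le c_0/12$ for all $i$.

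*Step 3: realization by inputs.* Apply Lemma 4 to these programs with $\eta<\min\{\eta_0,c_0/12\}$. We choose inputs inductively so that $\delta_i(k)=P_i(k)\delta_i(1)$. If the slopes $\theta_i(k)$ are all equal, place all points on the corresponding side of the corner.

Otherwise, Lemma 4(ii) applies at a stage that is not common. Suppose this stage satisfies the first condition. Then $H_k\delta_i(k)>0$ for all $i$, so by (7) the values $Hx(k)$ increase with the index of the point. Also, for some $i^*$, we have $\theta_i(k)=b_-$ for $i<i^*$ and $\theta_i(k)=b_+$ for $i\ge i^*$. Choose $u(k-1)$ so that point $i^*$ has $Hx(k)=0$. Every gap then receives exactly its prescribed slope. Under the second condition, both orders are reversed, and the same choice works.

By Lemma 4(i), $|\delta_i(K)|\le(c_0/6)|\delta_i(1)|$, as required. ∎

We can now state the main result.

**Theorem 3.** Consider (1) and (6) under Assumption 2, with $0\le q\le p-1$. The following hold in the weak regime.

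(a) In the smooth case with $\Psi(0)=0$, some estimator tolerates $q$ attacks if and only if
$$q<\frac d{d+1}\,p,$$
where $d=2$ if $\Psi$ is symmetric and $d=n$ otherwise.

(b) In the corner case, and in the smooth case with $\Psi(0)\ne0$, some estimator tolerates $p-1$ attacks.

(c) If $\Psi(0)=0$, some passive estimator tolerates $q$ attacks if and only if $q<p/2$, and no estimator tolerates $p$ attacks.

The impossibility statements hold for all $\alpha>0$ and $\beta\ge1$.

*Proof:* Choose $L_i$ so that $R+L_iC_i$ is Schur, and hence a contraction in some norm. Use the observers
$$\hat x_i^+=F(\hat x_i)+L_i(C_i\hat x_i-y_i)+Bu,$$
which have the structure used in [1], with no injection inside $f$. The map $x\mapsto F(x)-Rx$ has Lipschitz constant $O(\alpha+\beta-1)$. In the weak regime, the error dynamics of an attack-free observer is therefore a contraction driven by $-L_im_i-w$. So Assumption 1 holds.

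For finite $d$, the condition $q<dp/(d+1)$ is equivalent to $\lfloor p/(p-q)\rfloor\le d$. Sufficiency in (a), and statement (b), now follow from Theorem 1 and Propositions 2 and 3. If $q<p/2$, then $N=1$, and Algorithm 1 works with $u=0$.

Now let $\Psi(0)=0$. Then $F(x)=\beta R(x+\alpha G_0g(Hx))$ with $HG_0=0$. This is a shear followed by $\beta R$, so it is a bijection that multiplies measure by $\beta^n$. Proposition 1 completes (c).

In the smooth case, $g'$ is uniformly continuous because it has finite limits at $\pm\infty$. Moreover, $DF(x)=\beta R(I+\alpha g'(Hx)X_0)\in\beta R\,\Gamma$. By Lemma 3, (4) holds with $\kappa=\beta^d$, where $\omega$ is the symplectic form or the determinant. Theorem 2(i) gives necessity in (a). ∎

If $\beta>1$ and $g'$ is Lipschitz in case (a), Theorem 2(ii) also applies. Below the threshold, noise of size $\epsilon$ causes an asymptotic error $O(\epsilon)$. At or above it, the worst-case asymptotic error of every estimator is at least $c_*\epsilon^{d/(d+1)}$, whatever transient is allowed.

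**Example 1.** Let all sensors measure $x_1$ in the plant
$$x_1^+=\beta\big(x_n+\alpha g(x_1)\big)+u,\qquad x_{i+1}^+=\beta x_i\quad(1\le i<n).$$
Here $R$ is a cyclic shift and $\Psi(z)=z^{n-1}/(z^n-1)$. For $n\ge3$, we have $t_1=1$ and $t_0=t_{-1}=0$, so (8) fails and $d=n$.

Take $n=9$ and $p=100$, in the weak regime. With $g(s)=|s|$, the largest tolerable number of attacks is $99$. With $g(s)=\sqrt{s^2+\epsilon^2}$, it is $89$ for every $\epsilon>0$. For passive estimators, it is $49$ in both cases.

**Example 2.** Consider a discretized network of masses and springs with one weakly nonlinear spring,
$$\xi(k+1)-2\xi(k)+\xi(k-1)=-S\xi(k)+v\big(\alpha g(v^\top\xi(k))+u(k)\big).$$
Let $S$ be symmetric with simple eigenvalues in $(0,4)$, and let $v$ be orthogonal to no eigenvector of $S$. Take $g(s)=\sqrt{1+s^2}$, and let all sensors measure $v^\top\xi$.

The linear part has simple eigenvalues on the unit circle, and each is a pole of
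$$\Psi(z)=v^\top\big((z+z^{-1}-2)I+S\big)^{-1}v.$$
Also $HG=HB=|v|^2$. So Assumption 2 holds after a change of coordinates, and $\Psi$ is symmetric. For small $\alpha$, exactly $66$ of $100$ sensors may be attacked, however many masses there are.

Some assumption on the nonlinearity is needed. The four-sensor example of [1], whose nonlinearity is $\sin(x_1+x_2)$, is invariant under the shift $x\mapsto x+(2\pi,0)$. Two copies with this difference keep it under every input, so the value $q=1$ found there cannot be improved.

## VI. Conclusion

For the weakly nonlinear Lur'e systems of Assumption 2, we have determined which numbers $q\le p-1$ of attacked sensors are compatible with the ISS bound of [1] when the estimator chooses the input. For smooth plants, a preserved symplectic form sets the limit at two thirds of the sensors, and preserved volume alone sets it at $n/(n+1)$. A corner removes both limits.

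The inputs we use may be large, and we make no claim about the size of the plant state. The constants $\alpha_0$ and $\beta_0$ are not quantified. We leave open the thresholds under input constraints and the sharpness of the exponent in Theorem 2(ii).

## References

[1] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "A robust circle-criterion observer-based estimator for discrete-time nonlinear systems in the presence of sensor attacks and measurement noise," arXiv:1805.04242, 2018.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[3] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *American Control Conference*, 2015.

[4] T. Yang, C. Murguia, M. Kuijper, and D. Nešić, "A multi-observer based estimation framework for nonlinear systems under sensor attacks," arXiv:1904.04236, 2019.

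[5] M. S. Chong, H. Sandberg, and J. P. Hespanha, "A secure state estimation algorithm for nonlinear systems under sensor attacks," arXiv:2008.12697, 2020.

[6] J. Gootzen and M. S. Chong, "Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks," arXiv:2604.23217, 2026.

[7] X. Tan, P. Ong, P. Tabuada, and A. D. Ames, "Safety of linear systems under severe sensor attacks," arXiv:2409.08413, 2024.

[8] X. Tan et al., "Computationally efficient safe control of linear systems under severe sensor attacks," arXiv:2502.20718, 2025.

[9] X. Tan et al., "Secure safety filter design for sampled-data nonlinear systems under sensor spoofing attacks," arXiv:2505.06842, 2025.

[10] M. U. B. Niazi, M. S. Chong, A. Alanwar, and K. H. Johansson, "Secure set-based state estimation for safety-critical applications under adversarial attacks on sensors," arXiv:2309.05075, 2023.

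[11] S. Weerakkody and B. Sinopoli, "A moving target approach for identifying malicious sensors in control systems," arXiv:1609.09043, 2016.

[12] A. Andersson and G. Dán, "Active Bayesian inference for robust control under sensor false data injection attacks," arXiv:2604.11410, 2026.

[13] M. Tian, S. Li, and B. Zhong, "Zonotope-based active exposure of stealthy deception attacks in sensor-fusion systems," arXiv:2609.02587, 2026.

[14] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control and Optimization*, vol. 58, 2020.

[15] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automatic Control*, vol. 25, 1980.

[16] J. McLaughlin, "Some groups generated by transvections," *Archiv der Mathematik*, vol. 18, pp. 364–368, 1967.

[17] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.

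[18] N. Jacobson, *Lie Algebras*. Interscience, 1962.
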